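\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\pn}[1]{|\!|\!|#1|\!|\!|}
\numberwithin{equation}{section}

\title[Splitting without exact projections]{Forward-partial inverse-half-forward splitting without exact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H05, 65K05, 65K15, 90C25}

\begin{document}

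\begin{abstract}
The forward-partial inverse-half-forward algorithm solves monotone inclusions over a closed vector subspace by means of three exact projections per iteration. We prove that these projections can be replaced by outer approximations with any fixed relative error smaller than one. The approximations may be nonlinear and may change arbitrarily along the iterations, and their accuracy need not be known, tested, or improved. Weak convergence holds on the whole step-size interval of the exact method, which is a particular case of ours, and the iterations remain explicit when the step-size varies. As an application, we solve monotone inclusions over time-varying networks with constant parameters, a step-size independent of the network, and no strong monotonicity. Planar examples show that a direct substitution of the projector can diverge however small the relative error is, that our damping parameter has the best possible order, and that the step-size bound is sharp.
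\par\bigskip
\noindent\textbf{Keywords.} {\it Monotone inclusions, partial inverse, inexact projections, error feedback, time-varying networks.}
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the following inclusion, in the situation where the projector $P_V$ can only be approximated.

\begin{pro}\label{prob:main}
Consider a closed vector subspace $V$ of a real Hilbert space $\HH$, its normal cone $N_V$, and constants $L,\beta>0$. Suppose that $A\colon\HH\to2^{\HH}$ is maximally monotone, $B\colon\HH\to\HH$ is monotone and $L$-Lipschitzian, and $C\colon\HH\to\HH$ is $\beta$-cocoercive. We seek a point in
\begin{equation}
Z=\{x\in\HH\mid 0\in Ax+Bx+Cx+N_Vx\},
\end{equation}
which is assumed to be nonempty.
\end{pro}

When $P_V$ is available, Problem~\ref{prob:main} is solved by the forward-partial inverse-half-forward algorithm (FPIHF) of Brice\~no-Arias, Chen, Rold\'an, and Tang \cite{BCRT}, which extends \cite{B15a,B15b,BD,Spingarn,Tseng}. Their main result \cite[Theorem~3.2]{BCRT} gives weak convergence for step-sizes in a compact subset of $]0,\chi[$, where
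\begin{equation}
\chi=\frac{4\beta}{1+\sqrt{1+16\beta^2L^2}}.
\end{equation}
In general, each iteration requires solving an auxiliary inclusion. For a constant step-size $\gamma$, the method has the explicit form \cite[Corollary~3.3]{BCRT}
\begin{equation}\label{e:fpihf}
\left\lfloor
\begin{aligned}
&p_n=J_{\gamma A}\big(x_n+\gamma y_n-\gamma P_V(B+C)x_n\big),\qquad r_n=P_Vp_n\\
&x_{n+1}=r_n+\gamma P_V(Bx_n-Br_n),\qquad y_{n+1}=y_n-(p_n-r_n)/\gamma.
\end{aligned}\right.
\end{equation}
In \cite[Section~5]{BCRT}, the high cost of an iteration is attributed to its three projections. The later methods in \cite{Rol23} use two projections, which are still exact.

When $P_V$ is computed iteratively, the standard tools are summable errors \cite{EB} and relative error tests \cite{AL,Svaiter}. Summability calls for increasing accuracy. The test in \cite{AL} concerns the resolvent of $A$ and keeps $P_V$ exact. The test in \cite{Svaiter} needs a point of $V$, which row-action and averaging procedures do not deliver. If $V=\ker T$ for a fixed linear operator $T$, the projector can be avoided by primal-dual methods such as \cite{MT,Rol25}, whose metric depends on $T$. If $V$ is the intersection of a fixed finite family of subspaces, the method in \cite{CE} can activate them in turn, but it keeps auxiliary variables for each of them and performs a global coordination step at every iteration.

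Approximations that change arbitrarily have been studied mostly for time-varying networks, where $V$ is the consensus subspace. The methods known to us for that setting use vanishing step-sizes \cite{MFGP}, a growing number of communications per iteration \cite{AH}, or additional structure such as smoothness, strong convexity, or strong monotonicity \cite{KVI,ADOM,NOS,WL}. The closest works are \cite{KVI,KNS}. The first treats strongly monotone variational inequalities. The second obtains optimal complexity bounds in function values for Lipschitzian convex minimization. Neither gives convergence of the iterates for general maximally monotone operators.

We propose an extension of \eqref{e:fpihf} in which $P_V$ is replaced by operators $(W_n)_{n\in\N}$. It applies to any approximations such that
\begin{equation}\label{e:relative}
(\forall x\in\HH)\quad x-W_nx\in V^\bot\quad\text{and}\quad\|W_nx-P_Vx\|\le\rho\|x-P_Vx\|
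\end{equation}
for some $\rho<1$, which may be unknown (see Remark~\ref{r:firm}). It also applies to operators that contract only over windows of several iterations. Thus a single conjugate gradient step, Kaczmarz step, or round of local averaging can take the place of a projection. We obtain weak convergence for every sequence of step-sizes in a compact subset of $]0,\chi[$, with explicit iterations and as many operator activations as in \eqref{e:fpihf}. The quality of the approximations affects only a damping parameter, which can be selected automatically. To our knowledge, the resulting decentralized algorithm is the first one whose iterates converge for general monotone inclusions over time-varying networks with constant parameters and a fixed number of communications per iteration.

Several ingredients come from earlier work. The error feedback variable follows \cite{ADOM} (see also \cite{KVI,KNS}), the approximation of $P_V(B+C)x_n$ is the tracking device used in \cite{NOS}, damped dual steps in the method of partial inverses appear in \cite{Rock}, and our adaptive rule is in the spirit of \cite{DHS}. Our contribution is to couple them so that every projection error enters the energy estimate through a product of two residuals. This makes strong monotonicity unnecessary and preserves the bound $\chi$.

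Section~\ref{sec:pre} introduces the class of approximate projectors. The algorithm and its convergence are the subject of Section~\ref{sec:main}. Section~\ref{sec:app} deals with networks and linear constraints, and Section~\ref{sec:ex} contains three examples of divergence.

\section{Notations and Preliminaries}\label{sec:pre}

Our notation follows \cite{BC}. In particular, $\scal{\cdot}{\cdot}$ is the scalar product, $\weak$ denotes weak convergence, $J_A=(\id+A)^{-1}$, and $C$ is $\beta$-cocoercive if $\scal{x-y}{Cx-Cy}\ge\beta\|Cx-Cy\|^2$ for all $x,y\in\HH$. We abbreviate
\[
P=P_V,\qquad Q=P_{V^\bot},\qquad F=B+C.
\]
Since $\chi$ is the positive root of $t^2L^2+t/(2\beta)=1$, every $\gamma\in\left]0,\chi\right[$ satisfies
\begin{equation}\label{e:kappa}
\kappa:=1-\gamma^2L^2-\frac{\gamma}{2\beta}\in\left]0,1\right[.
\end{equation}
For such $\gamma$, the operator $\gamma B$ is nonexpansive and $\gamma F$ is $3$-Lipschitzian.

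\begin{defi}\label{d:W}
Operators $W_n\colon\HH\to\HH$, $n\in\N$, are \emph{approximate projectors onto $V$ with gain} $\tau\in[0,+\infty[$ if
\begin{equation}\label{e:W1}
(\forall n\in\N)(\forall x\in\HH)(\forall v\in V)\quad\scal{x-W_nx}{v-W_nx}\le0
\end{equation}
and if all sequences such that $u_0\in V$ and $u_{k+1}=W_k(u_k+e_k)$ satisfy
\begin{equation}\label{e:W2}
(\forall n\in\N)\quad\sum_{k<n}\|Qu_{k+1}\|^2\le\tau^2\sum_{k<n}\|Qe_k\|^2.
\end{equation}
\end{defi}

The exact projector has gain $0$. Condition \eqref{e:W1} is firm quasinonexpansiveness with respect to $V$. Since $V$ is a vector subspace, it amounts to $x-W_nx\in V^\bot$ and $\scal{x-W_nx}{W_nx}\ge0$. Hence,
\begin{equation}\label{e:firm}
PW_nx=Px\quad\text{and}\quad\|QW_nx\|^2+\|x-W_nx\|^2\le\|Qx\|^2.
\end{equation}

\begin{prop}\label{p:gain}
Suppose that \eqref{e:W1} holds and let $\rho\in[0,1[$.
\begin{enumerate}
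\item[(i)] If \eqref{e:relative} holds for every $n$, then \eqref{e:W2} holds with $\tau=\rho/(1-\rho)$.
\item[(ii)] If every $W_n$ is nonexpansive and there is $\ell\ge1$ such that $\|QW_{n+\ell-1}\cdots W_nx\|\le\rho\|Qx\|$ for all $n$ and $x$, then \eqref{e:W2} holds with $\tau=\ell/(1-\rho)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i): We have $Qu_0=0$ and $\|Qu_{k+1}\|\le\rho\|Qu_k\|+\rho\|Qe_k\|$. Apply Minkowski's inequality.

(ii): Nonexpansiveness and $PW_n=P$ give $\|Q(W_nx-W_ny)\|\le\|Q(x-y)\|$. By induction, $\|Q(u_{k+1}-W_k\cdots W_ju_j)\|\le\sum_{i=j}^k\|Qe_i\|$ for $j\le k$. Taking $j=\max\{0,k+1-\ell\}$, we get
\[
\|Qu_{k+1}\|\le\rho\|Qu_{k+1-\ell}\|+\sum_{i=k+1-\ell}^{k}\|Qe_i\|,
\]
where terms with negative indices are zero. Minkowski's inequality again yields the claim.
\end{proof}

\begin{rem}\label{r:firm}
Suppose that $W_nx=x-P_Sx$, where $S$ is a closed vector subspace of $V^\bot$ that may depend on $n$ and $x$. Then \eqref{e:W1} holds and $\|QW_nx\|$ is the distance from $Qx$ to $S$. In particular, if $\widetilde W_n$ satisfies only \eqref{e:relative}, the choice $S=\R(x-\widetilde W_nx)$ gives an operator satisfying both \eqref{e:W1} and \eqref{e:relative}, with the same $\rho$, at the cost of two scalar products.
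\end{rem}

\begin{prop}\label{p:track}
In the setting of Definition~\ref{d:W}, we have
\begin{equation}\label{e:onestep}
\|Qu_{k+1}\|^2-\|Qu_k\|^2+\|Q(u_{k+1}-u_k)\|^2\le2\|Qe_k\|\,\|Qu_{k+1}\|.
\end{equation}
Moreover, fix $n$, write $\pn{z_k}=(\sum_{k<n}\|z_k\|^2)^{1/2}$, and let $(\theta_k)_{k\in\N}$ be positive and nonincreasing. Then
\begin{equation}\label{e:track}
\pn{\theta_kQu_k}\le\pn{\theta_kQu_{k+1}}\le\tau\pn{\theta_kQe_k}
\quad\text{and}\quad
\pn{\theta_kQ(u_{k+1}-u_k)}^2\le2\tau\pn{\theta_kQe_k}^2.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{e:W1}, $\scal{Q(u_k+e_k-u_{k+1})}{Qu_{k+1}}\ge0$, which implies \eqref{e:onestep}. Summing and using \eqref{e:W2} and the Cauchy--Schwarz inequality, we get $\sum_{k<j}\|Q(u_{k+1}-u_k)\|^2\le2\tau\sum_{k<j}\|Qe_k\|^2$ for every $j$. By Abel summation, an inequality between all the partial sums of two series is preserved by the nonincreasing weights $\theta_k^2$. This gives the last two inequalities in \eqref{e:track}. The first follows from $Qu_0=0$ and $\theta_{k+1}\le\theta_k$.
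\end{proof}

\section{Main result}\label{sec:main}

Our method carries two memory variables besides those of \eqref{e:fpihf}. The vector $g_{n+1}$ estimates $QFx_n$, and $m_n$ feeds the past projection errors back into the computation of $r_n$.

\begin{algo}\label{algo:1}
Let $(x_0,y_0)\in V\times V^\bot$, set $g_0=m_0=0$, let $\gamma>0$, and let $(\lambda_n)_{n\in\N}$ and $(\theta_n)_{n\in\N}$ be sequences in $]0,1]$. Set $\gamma_n=\lambda_n\gamma$ and iterate
\begin{equation}\label{e:algo}
\left\lfloor
\begin{aligned}
&\text{for }n=0,1,\ldots\\
&g_{n+1}=Fx_n-W_n(Fx_n-g_n)\\
&p_n=J_{\gamma_nA}\big(x_n+\gamma_n(y_n+\theta_ng_{n+1}-Fx_n)\big)\\
&m_{n+1}=W_n(m_n+\theta_n\lambda_np_n)\\
&r_n=(1-\theta_n)p_n+(m_{n+1}-m_n)/\lambda_n\\
&x_{n+1}=W_n\big(p_n+\gamma_n(Bx_n-Br_n)\big)\\
&y_{n+1}=y_n-\lambda_n(p_n-r_n)/\gamma.
\end{aligned}\right.
\end{equation}
The residual at iteration $n$ is $\delta_n=\max\{\|x_n-p_n\|,\|x_n-r_n\|\}$.
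\end{algo}

An iteration calls the resolvent of $A$ and the operator $C$ once, $B$ twice, and $W_n$ three times. The projectors $P$ and $Q$ appear only in the analysis.

\begin{teo}\label{t:main}
In the setting of Problem~\ref{prob:main}, let $(W_n)_{n\in\N}$ be approximate projectors onto $V$ with gain $\tau$. Let $\gamma\in\left]0,\chi\right[$, define $\kappa$ by \eqref{e:kappa}, and let $(\lambda_n)_{n\in\N}$ lie in $[\varepsilon,1]$ for some $\varepsilon\in\left]0,1\right]$. Run Algorithm~\ref{algo:1} under one of the following conditions.
\begin{enumerate}
\item[(a)] $\theta_n=\Delta/\max\{\Delta,\sum_{k<n}\delta_k^2\}$, where $\Delta>0$ is arbitrary.
\item[(b)] $\theta_n\equiv\theta$ and $33\,\theta\tau(1+2\tau)^2<\kappa\varepsilon^2$.
\item[(c)] Every $W_n$ satisfies \eqref{e:relative} with $\rho\in[0,1[$, $\tau=\rho/(1-\rho)$, $\theta_n\equiv\theta$, and $66\,\theta\rho\le(1-\theta)\kappa\varepsilon^2(1-\rho)^2$.
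\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(i)] $\theta_n\to\overline\theta>0$ and $\sum_n(\delta_n^2+\|Qx_n\|^2)<+\infty$.
\item[(ii)] $x_n\weak\overline x$ and $y_n\weak\overline y$ for some $\overline x\in Z$ and $\overline y\in V^\bot\cap\big(A\overline x+(\id-\overline\theta Q)F\overline x\big)$.
\item[(iii)] Suppose that (b) or (c) holds and that $A=\partial\psi$ for a proper lower semicontinuous convex function $\psi$. For $n\ge1$, set $\Lambda_n=\sum_{k<n}\lambda_k$ and $\overline p_n=\Lambda_n^{-1}\sum_{k<n}\lambda_kp_k$. Then, for every $(x,h)\in V\times V^\bot$,
\[
\psi(\overline p_n)-\psi(x)+\scal{Fx-h}{\overline p_n-x}
\le\frac1{2\Lambda_n}\Big(\frac{\|x_0-x\|^2}{\gamma}+\frac\gamma\theta\|y_0-h+\theta QFx\|^2+\gamma\theta\tau\|QFx_0\|^2\Big).
\]
\end{enumerate}
\end{teo}

\begin{proof}
In all three cases $(\theta_n)_{n\in\N}$ is nonincreasing. For every $n\in\N$, define
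\[
\begin{aligned}
&q_n=Qp_n, && f_n=Fx_n-g_{n+1}, && \mu_n=Q(m_{n+1}-m_n)/\lambda_n,\\
&s_n=p_n-\theta_nq_n, && b_n=\gamma_n(Bx_n-Br_n), && v_n=p_n+b_n,\\
&w_n=\gamma y_n-Qm_n,\quad && d_n=\|Qv_n\|^2-\|Qx_{n+1}\|^2,\quad && a_n=(x_n-p_n)/\gamma_n+y_n+\theta_ng_{n+1}-Fx_n.
\end{aligned}
\]
Then $a_n\in Ap_n$, $\|b_n\|\le\delta_n$, and $d_n\ge0$. By \eqref{e:firm}, the vectors $g_{n+1}-g_n$ and $\lambda_n(p_n-r_n)=m_n+\theta_n\lambda_np_n-m_{n+1}$ belong to $V^\bot$. Therefore $g_n,y_n\in V^\bot$, and
\begin{equation}\label{e:ident}
r_n=s_n+\mu_n,\qquad w_{n+1}=w_n-\theta_n\lambda_nq_n.
\end{equation}
Thus $w_n$ is updated with the exact projector, although it is never computed.

\emph{Step 1: an energy inequality.} Fix $(x,h)\in V\times V^\bot$ and set
\[
\begin{aligned}
&G_n=\scal{a_n+Fx-h}{p_n-x}, && c_n=\gamma(h-\theta_nQFx),\\
&U_n=\|x_n-x\|^2-2\gamma\scal{Bx_n-Bx}{Qm_n}+\|Qm_n\|^2,\qquad && E_n=\theta_nU_n+\|w_n-c_n\|^2.
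\end{aligned}
\]
Young's inequality gives $U_n\ge(1-\gamma^2L^2)\|x_n-x\|^2\ge\kappa\|x_n-x\|^2$. We claim that
\begin{equation}\label{e:energy}
\theta_nU_{n+1}+\|w_{n+1}-c_n\|^2+2\theta_n\gamma_nG_n+\kappa\theta_n\delta_n^2+\theta_n(1-\theta_n)d_n\le E_n+R_n,
\end{equation}
where
\begin{align*}
R_n={}&(\theta_n\|Qx_n\|+\|\mu_n\|)^2+\theta_n^2\|Qx_{n+1}\|^2+\|\mu_n\|^2\\
&+2\theta_n\|q_n\|\big(\|Qm_n\|+\|Qm_{n+1}\|+\gamma\theta_n\|Qf_n\|\big)+2\theta_n\|x_{n+1}-x_n\|\,\|Qm_{n+1}\|.
\end{align*}
Indeed, since $y_n-h+\theta_ng_{n+1}\in V^\bot$ and $g_{n+1}=Fx_n-f_n$, we have
\begin{equation}\label{e:G}
\gamma_nG_n=\scal{x_n-p_n}{p_n-x}+\lambda_n\scal{w_n-c_n+Qm_n-\gamma\theta_nQf_n}{q_n}-\gamma_n\scal{Fx_n-Fx}{s_n-x}.
\end{equation}
The cocoercivity of $C$ yields
\[
-\scal{Cx_n-Cx}{s_n-x}\le-\beta\|Cx_n-Cx\|^2+\scal{Cx_n-Cx}{x_n-s_n}\le\frac{\|x_n-s_n\|^2}{4\beta}.
\]
From $\scal{Br_n-Bx}{r_n-x}\ge0$ and \eqref{e:ident} we obtain
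\[
-\gamma_n\scal{Bx_n-Bx}{s_n-x}\le-\scal{b_n}{p_n-x}+\scal{b_n}{\theta_nq_n-\mu_n}+\gamma\scal{Bx_n-Bx}{Q(m_{n+1}-m_n)}.
\]
Moreover, $\|v_n-x\|^2=\|x_{n+1}-x\|^2+d_n$ and \eqref{e:ident} give
\begin{align*}
2\scal{x_n-v_n}{p_n-x}&=\|x_n-x\|^2-\|x_{n+1}-x\|^2-d_n-\|x_n-p_n\|^2+\|b_n\|^2,\\
2\theta_n\lambda_n\scal{w_n-c_n}{q_n}&=\|w_n-c_n\|^2-\|w_{n+1}-c_n\|^2+\theta_n^2\lambda_n^2\|q_n\|^2.
\end{align*}
Multiply \eqref{e:G} by $2\theta_n$, insert these four relations, and use $\lambda_n\le1$. The result is
\begin{multline}\label{e:pre}
\theta_n\|x_{n+1}-x\|^2+\|w_{n+1}-c_n\|^2+2\theta_n\gamma_nG_n\le\theta_n\|x_n-x\|^2+\|w_n-c_n\|^2\\
+T_1+T_2+T_3+2\theta_n\|q_n\|\big(\|Qm_n\|+\gamma\theta_n\|Qf_n\|\big),
\end{multline}
where
\begin{align*}
T_1&=\theta_n\Big(\gamma^2L^2\|x_n-r_n\|^2+\frac\gamma{2\beta}\|x_n-s_n\|^2-\|x_n-p_n\|^2\Big),\\
T_2&=-\theta_nd_n+2\theta_n\scal{Qb_n}{\theta_nq_n-\mu_n}+\theta_n^2\|q_n\|^2,\\
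T_3&=2\theta_n\gamma\scal{Bx_n-Bx}{Q(m_{n+1}-m_n)}.
\end{align*}

To bound $T_1$, write $r_n=(1-\theta_n)p_n+\theta_n(Pp_n+\mu_n/\theta_n)$. By convexity,
\[
\|x_n-r_n\|^2\le(1-\theta_n)\|x_n-p_n\|^2+\theta_n\|P(x_n-p_n)\|^2+\theta_n\|Qx_n-\mu_n/\theta_n\|^2,
\]
and the same holds for $s_n$ with $0$ in place of $\mu_n$. Hence each of $\theta_n\|x_n-r_n\|^2$, $\theta_n\|x_n-s_n\|^2$, and $\theta_n\delta_n^2$ is at most $\theta_n\|x_n-p_n\|^2+(\theta_n\|Qx_n\|+\|\mu_n\|)^2$. Averaging with the weights $\gamma^2L^2$, $\gamma/(2\beta)$, and $\kappa$, we get
\[
T_1\le-\kappa\theta_n\delta_n^2+(\theta_n\|Qx_n\|+\|\mu_n\|)^2.
\]
Next, since $d_n=\|q_n+Qb_n\|^2-\|Qx_{n+1}\|^2$,
\[
T_2+\theta_n(1-\theta_n)d_n=\theta_n^2\|Qx_{n+1}\|^2-\theta_n^2\|Qb_n\|^2-2\theta_n\scal{Qb_n}{\mu_n}\le\theta_n^2\|Qx_{n+1}\|^2+\|\mu_n\|^2.
\]
Finally, the definition of $U_n$ and \eqref{e:onestep}, applied to $(m_k)_{k\in\N}$, yield
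\begin{align*}
T_3+\theta_n&\big(U_{n+1}-\|x_{n+1}-x\|^2\big)-\theta_n\big(U_n-\|x_n-x\|^2\big)\\
&=2\theta_n\gamma\scal{Bx_n-Bx_{n+1}}{Qm_{n+1}}+\theta_n\big(\|Qm_{n+1}\|^2-\|Qm_n\|^2\big)\\
&\le2\theta_n\big(\|x_{n+1}-x_n\|+\|q_n\|\big)\|Qm_{n+1}\|.
\end{align*}
These three bounds and \eqref{e:pre} prove \eqref{e:energy}.

\emph{Step 2: the accumulated error.} Fix $n$ and, with the notation of Proposition~\ref{p:track}, set
\[
D=\pn{\theta_k\delta_k},\qquad Y=\pn{\theta_kq_k},\qquad X=\pn{\theta_k(x_{k+1}-x_k)},\qquad\phi=\gamma\theta_0\|QFx_0\|.
\]
We apply \eqref{e:track} three times. First, $x_{k+1}=W_k(x_k+e_k)$ with $e_k=v_k-x_k$. Since $\|e_k\|\le2\delta_k$ and $P(x_{k+1}-x_k)=Pe_k$,
\begin{equation}\label{e:bx}
\pn{\theta_kQx_k}\le\pn{\theta_kQx_{k+1}}\le2\tau D,\qquad X^2\le4(1+2\tau)D^2,\qquad Y\le(1+2\tau)D,
\end{equation}
where the last bound uses $\|q_k\|\le\|Qx_k\|+\delta_k$. Second, taking unit weights and the sequence $(m_k)_{k\in\N}$, whose inputs are $\theta_k\lambda_kp_k$, we get
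\begin{equation}\label{e:bm}
\pn{Qm_k}\le\pn{Qm_{k+1}}\le\tau Y,\qquad\pn{\mu_k}^2\le2\tau\varepsilon^{-2}Y^2.
\end{equation}
Third, $f_0=W_0(0+Fx_0)$ and $f_k=W_k(f_{k-1}+Fx_k-Fx_{k-1})$ for $k\ge1$. Since $\gamma F$ is $3$-Lipschitzian and $\theta_k\le\theta_{k-1}$,
\begin{equation}\label{e:bf}
\gamma\pn{\theta_kQf_k}\le\tau(\phi+3X).
\end{equation}
The Cauchy--Schwarz inequality, together with $2\phi Y\le\phi^2+Y^2$ and $8XY\le2X^2+8Y^2$, now gives
\begin{align}
\sum_{k<n}R_k&\le12\tau^2D^2+6\tau\varepsilon^{-2}Y^2+4\tau Y^2+2\tau\phi Y+8\tau XY\notag\\
&\le\tau\phi^2+14\tau(1+2\tau)D^2+19\tau\varepsilon^{-2}Y^2\label{e:R1}\\
&\le\tau\phi^2+33\tau(1+2\tau)^2\varepsilon^{-2}\sum_{k<n}\theta_k^2\delta_k^2.\label{e:R2}
\end{align}

\emph{Step 3: proof of (i) and (iii).} Call $(x,h)$ a solution pair if $x\in V$ and $h\in V^\bot\cap(Ax+Fx)$. Such pairs exist because $Z\ne\varnothing$, and they satisfy $G_n\ge0$ because $A$ is monotone. For a solution pair, the numbers $\eta_n=\|c_{n+1}-c_n\|=\gamma(\theta_n-\theta_{n+1})\|QFx\|$ are summable. Hence $\pi_n=\prod_{k<n}(1+\eta_k)^{-1}$ decreases to some $\overline\pi>0$. Using $(t+\eta_n)^2\le(1+\eta_n)(t^2+\eta_n)$, $U_{n+1}\ge0$, and \eqref{e:energy}, we obtain $E_{n+1}\le(1+\eta_n)(E_n-\kappa\theta_n\delta_n^2+R_n+\eta_n)$. Therefore,
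\begin{equation}\label{e:fejer}
\pi_{n+1}E_{n+1}+\overline\pi\kappa\theta_n\delta_n^2\le\pi_nE_n+R_n+\eta_n.
\end{equation}

Assume (a), set $\Sigma_n=\sum_{k<n}\delta_k^2$, and suppose that $\Sigma_n\to+\infty$, so that $\theta_n\to0$. By \eqref{e:R2} and \eqref{e:fejer}, there is a constant $K$ such that
\[
(\forall n\in\N)\quad\sum_{k<n}\theta_k\delta_k^2\le K+K\sum_{k<n}\theta_k^2\delta_k^2.
\]
Since $K\theta_k\le1/2$ for large $k$, the series $\sum_k\theta_k\delta_k^2$ converges. On the other hand, for large $k$,
\[
\theta_k\delta_k^2=\Delta\,\frac{\Sigma_{k+1}-\Sigma_k}{\Sigma_k}\ge\Delta\log\frac{\Sigma_{k+1}}{\Sigma_k},
\]
so the series diverges. This contradiction shows that $\sum_k\delta_k^2<+\infty$ and $\overline\theta>0$.

Now assume (b) or (c). We claim that there is $\kappa'>0$ such that, for every $n$,
\begin{equation}\label{e:absorb}
\sum_{k<n}R_k\le\tau\phi^2+\sum_{k<n}\big((\kappa\theta-\kappa')\delta_k^2+\theta(1-\theta)d_k\big).
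\end{equation}
Under (b), this follows from \eqref{e:R2}. Under (c), we have $1+2\tau\le2/(1-\rho)$ and $d_k\ge(1-\rho)\|Qv_k\|^2$, whence $\|q_k\|^2\le2\|Qv_k\|^2+2\|b_k\|^2\le2(d_k+\delta_k^2)/(1-\rho)$. Thus \eqref{e:R1} yields
\[
\sum_{k<n}R_k-\tau\phi^2\le\frac{66\rho\theta^2}{\varepsilon^2(1-\rho)^2}\sum_{k<n}(\delta_k^2+d_k)\le\theta(1-\theta)\kappa\sum_{k<n}(\delta_k^2+d_k),
\]
and \eqref{e:absorb} holds with $\kappa'=\kappa\theta^2$. Since $\theta_n$ and $c_n$ are constant, summing \eqref{e:energy} gives, for every $(x,h)\in V\times V^\bot$,
\begin{equation}\label{e:sum}
2\theta\gamma\sum_{k<n}\lambda_kG_k+\kappa'\sum_{k<n}\delta_k^2\le\theta\|x_0-x\|^2+\gamma^2\|y_0-h+\theta QFx\|^2+\tau\phi^2.
\end{equation}
Choosing a solution pair, we get $\sum_k\delta_k^2<+\infty$. In view of \eqref{e:bx}, (i) is proved in all cases. If $A=\partial\psi$, then $G_k\ge\psi(p_k)-\psi(x)+\scal{Fx-h}{p_k-x}$, and (iii) follows from \eqref{e:sum} and Jensen's inequality.

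\emph{Step 4: proof of (ii).} By (i) and Step~2, $\sum_nR_n<+\infty$, and $x_n-p_n$, $q_n$, $Qm_n$, and $Qf_n$ converge strongly to $0$. Set $S=\id-\overline\theta Q$ and define on $\HH\oplus V^\bot$ the operator
\[
\mathcal M\colon(x,y)\mapsto(Ax+SFSx-y)\times\{Qx\}.
\]
It is the sum of a maximally monotone operator and an everywhere defined monotone Lipschitzian one, so it is maximally monotone \cite[Corollary~25.5]{BC}. Moreover, $(x,y)\in\zer\mathcal M$ if and only if $(x,y+\overline\theta QFx)$ is a solution pair. In particular, $\zer\mathcal M\neq\varnothing$.

Let $(x,y)\in\zer\mathcal M$ and take $h=y+\overline\theta QFx$. By \eqref{e:fejer}, $(E_n)_{n\in\N}$ converges, so $(x_n)_{n\in\N}$ and $(w_n)_{n\in\N}$ are bounded. Since $Qm_n\to0$ and $c_n\to\gamma y$, it follows that $\overline\theta\|x_n-x\|^2+\gamma^2\|y_n-y\|^2$ converges.

Finally, $(a_n+SFSp_n-y_n,q_n)\in\mathcal M(p_n,y_n)$ and, since $Sp_n-x_n\to0$,
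\[
a_n+SFSp_n-y_n=\frac{x_n-p_n}{\gamma_n}-\theta_nQf_n+(\theta_n-\overline\theta)QFx_n+S(FSp_n-Fx_n)\to0.
\]
The graph of $\mathcal M$ is sequentially weak-strong closed \cite[Proposition~20.38]{BC}. Hence every weak sequential cluster point of $(x_n,y_n)_{n\in\N}$ lies in $\zer\mathcal M$. Opial's lemma \cite[Lemma~2.47]{BC}, applied with the norm $(\overline\theta\|x\|^2+\gamma^2\|y\|^2)^{1/2}$, yields (ii).
\end{proof}

When the projections are exact, Theorem~\ref{t:main} gives the conclusion of \cite[Theorem~3.2]{BCRT} for variable step-sizes without any auxiliary inclusion.

\begin{cor}\label{c:exact}
In the setting of Problem~\ref{prob:main}, let $(x_0,y_0)\in V\times V^\bot$, let $(\gamma_n)_{n\in\N}$ lie in a compact subset of $]0,\chi[$, set $\gamma=\sup_n\gamma_n$, and iterate
\begin{equation}\label{e:exact}
\left\lfloor
\begin{aligned}
&p_n=J_{\gamma_nA}(x_n+\gamma_ny_n-\gamma_nPFx_n),\qquad r_n=Pp_n\\
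&x_{n+1}=r_n+\gamma_nP(Bx_n-Br_n),\qquad y_{n+1}=y_n-\gamma_n(p_n-r_n)/\gamma^2.
\end{aligned}\right.
\end{equation}
Then $x_n\weak\overline x\in Z$ and $y_n\weak\overline y\in V^\bot\cap(A\overline x+PF\overline x)$.
\end{cor}

\begin{proof}
Take $W_n\equiv P$, $\theta_n\equiv1$, and $\lambda_n=\gamma_n/\gamma$. Then $g_{n+1}=QFx_n$ and $m_{n+1}-m_n=\lambda_nPp_n$, so \eqref{e:algo} becomes \eqref{e:exact}. Condition (b) holds because $\tau=0$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item For $\gamma_n\equiv\gamma$, \eqref{e:exact} is \eqref{e:fpihf}. For $V=\HH$, it is the method of \cite{BD}. The implicit recurrence in \cite[Theorem~3.2]{BCRT} is shown there to be an instance of that method, so it is covered as well.
\item Rule (a) uses no information on $(W_n)_{n\in\N}$. Condition (b) allows $\theta=1$ as soon as $33\tau(1+2\tau)^2<\kappa\varepsilon^2$, so sufficiently accurate approximations need no damping.
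\item Condition (c) holds for $\theta=\kappa\varepsilon^2(1-\rho)^2/67$. With this choice, $\varepsilon=1$, and $\gamma=(1-\rho)\chi/2$, the bound in Theorem~\ref{t:main}(iii) is $O(1/((1-\rho)n))$. This is the order of the communication lower bound in \cite{KNS} for nonsmooth minimization over time-varying networks.
\item Although $Qm_n\to0$, the component $Pm_n=\sum_{k<n}\theta_k\lambda_kPp_k$ grows linearly in general. If the operators $W_n$ are positively homogeneous, as they are in Section~\ref{sec:app}, one can store the bounded vector $m_n/n$ instead.
\end{enumerate}
\end{rem}

\section{Applications}\label{sec:app}

We first consider $M$ agents that exchange information over a network whose links change with time.

\begin{pro}\label{prob:net}
Let $\mathsf H$ be a real Hilbert space. For $i\in\{1,\ldots,M\}$, agent $i$ knows a maximally monotone operator $\mathsf A_i\colon\mathsf H\to2^{\mathsf H}$, a monotone $L$-Lipschitzian operator $\mathsf B_i\colon\mathsf H\to\mathsf H$, and a $\beta$-cocoercive operator $\mathsf C_i\colon\mathsf H\to\mathsf H$. Set $\mathsf F_i=\mathsf B_i+\mathsf C_i$. At iteration $n$, the agents communicate through a doubly stochastic matrix $(\omega^n_{ij})$, not necessarily symmetric, whose diagonal entries are at least $1/2$ and whose nonzero entries are at least $\alpha>0$. There is $\ell\ge1$ such that, for every $n$, the pairs $\{i,j\}$ with $\omega_{ij}^k>0$ for some $k\in\{n,\ldots,n+\ell-1\}$ form a connected graph on $\{1,\ldots,M\}$. The agents seek a point in
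\begin{equation}
\mathsf Z=\zer\sum_{i=1}^M(\mathsf A_i+\mathsf B_i+\mathsf C_i),
\end{equation}
which is assumed to be nonempty.
\end{pro}

\begin{prop}\label{p:net}
In the setting of Problem~\ref{prob:net}, let $\gamma\in\left]0,\chi\right[$. There exists $\theta^*\in\left]0,1\right]$, depending only on $M$, $\ell$, $\alpha$, and $\kappa$, with the following property. Let $\theta\in\left]0,\theta^*\right]$, initialize all variables at $0$, and let every agent $i$ iterate
\begin{equation}\label{e:net}
\left\lfloor
\begin{aligned}
&\mathsf g_{i,n+1}=\mathsf F_i\mathsf x_{i,n}-\textstyle\sum_j\omega^n_{ij}(\mathsf F_j\mathsf x_{j,n}-\mathsf g_{j,n})\\
&\mathsf p_{i,n}=J_{\gamma\mathsf A_i}\big(\mathsf x_{i,n}+\gamma(\mathsf y_{i,n}+\theta\mathsf g_{i,n+1}-\mathsf F_i\mathsf x_{i,n})\big)\\
&\mathsf m_{i,n+1}=\textstyle\sum_j\omega^n_{ij}(\mathsf m_{j,n}+\theta\mathsf p_{j,n})\\
&\mathsf r_{i,n}=(1-\theta)\mathsf p_{i,n}+\mathsf m_{i,n+1}-\mathsf m_{i,n}\\
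&\mathsf x_{i,n+1}=\textstyle\sum_j\omega^n_{ij}\big(\mathsf p_{j,n}+\gamma(\mathsf B_j\mathsf x_{j,n}-\mathsf B_j\mathsf r_{j,n})\big)\\
&\mathsf y_{i,n+1}=\mathsf y_{i,n}-(\mathsf p_{i,n}-\mathsf r_{i,n})/\gamma.
\end{aligned}\right.
\end{equation}
Then there exists $\overline{\mathsf x}\in\mathsf Z$ such that $\mathsf x_{i,n}\weak\overline{\mathsf x}$ for every $i$.
\end{prop}

\begin{proof}
Let $\HH=\mathsf H^M$, let $V$ be its diagonal, let $A$, $B$, and $C$ act componentwise, and set $W_nx=(\sum_j\omega^n_{ij}\mathsf x_j)_{1\le i\le M}$. This is an instance of Problem~\ref{prob:main} with $Z=\{(\mathsf x,\ldots,\mathsf x)\mid\mathsf x\in\mathsf Z\}$, and \eqref{e:net} is \eqref{e:algo} with $\lambda_n\equiv1$. The matrix of $2W_n-\id$ is doubly stochastic, so $W_n$ is firmly nonexpansive. Since $W_n$ fixes every point of $V$, \eqref{e:W1} holds. Furthermore, whenever $\omega^n_{ij}>0$,
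\begin{equation}\label{e:edge}
\|x\|^2-\|W_nx\|^2=\sum_{a}\sum_{b<c}\omega^n_{ab}\omega^n_{ac}\|\mathsf x_b-\mathsf x_c\|^2\ge\frac\alpha2\|\mathsf x_i-\mathsf x_j\|^2.
\end{equation}
Fix $n$ and $x$, set $z_0=x$ and $z_{k+1}=W_{n+k}z_k$, and let $\Gamma=\|x\|^2-\|z_\ell\|^2=\|Qx\|^2-\|Qz_\ell\|^2$. By \eqref{e:firm} and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:move}
\|z_k-x\|\le\sqrt{\ell\Gamma}\qquad(0\le k\le\ell).
\end{equation}
Applying \eqref{e:edge} to the vectors $z_k$, we get $\|\mathsf x_i-\mathsf x_j\|\le(\sqrt{2/\alpha}+2\sqrt\ell)\sqrt\Gamma$ on every edge of a connected graph. Hence
\[
\|Qx\|^2\le\sum_i\|\mathsf x_i-\mathsf x_1\|^2\le K\Gamma,\qquad\text{where}\quad K=M^3\big(\sqrt{2/\alpha}+2\sqrt\ell\big)^2.
\]
Thus Proposition~\ref{p:gain}(ii) applies with $\rho=\sqrt{1-1/K}$, and the conclusion follows from Theorem~\ref{t:main} under condition (b).
\end{proof}

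\begin{rem}
The recurrence \eqref{e:net} uses three exchanges between neighbors per iteration and stores no variable attached to an edge. Rule (a) removes the need to know $M$, $\ell$, and $\alpha$, but it requires the global quantity $\delta_n$ and is therefore not decentralized.
\end{rem}

The next two examples concern linear constraints. In both, rule (a) can be used without any spectral information.

\begin{ejem}
Let $V=\ker T$, where $T$ is a nonzero bounded linear operator with closed range, so that $\|Tx\|\ge\sigma\|Qx\|$ for some $\sigma>0$. Choose integers $k_n\ge1$ and, in Remark~\ref{r:firm}, take
\[
S=\operatorname{span}\{T^*Tx,\ldots,(T^*T)^{k_n}x\}.
\]
Then $W_nx$ is the output of $k_n$ steps of Craig's conjugate gradient method for $Tz=0$, started at $x$. For $k_n=1$ and $x\notin V$, it is $x-\|Tx\|^2\|T^*Tx\|^{-2}T^*Tx$. Since
\[
\|QW_nx\|\le\big\|Qx-\|T\|^{-2}T^*Tx\big\|\le\big(1-\sigma^2/\|T\|^2\big)\|Qx\|,
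\]
\eqref{e:relative} holds and Theorem~\ref{t:main} applies. In \cite[Example~4.5 and Section~5]{BCRT}, the constraint is $\mathsf K\mathsf x-\mathsf w=0$ for a bounded linear operator $\mathsf K$, so $TT^*=\id+\mathsf K\mathsf K^*$ and we can take $\sigma=1$. Algorithm~\ref{algo:1} solves that problem without inverting $\id+\mathsf K\mathsf K^*$. The interval for $\gamma$ remains independent of $\|\mathsf K\|$, which affects only the damping.
\end{ejem}

\begin{ejem}
Let $V=V_1\cap\cdots\cap V_M$, where the $V_i$ are closed vector subspaces such that $\|Qx\|\le\nu\max_i\|x-P_{V_i}x\|$ for some $\nu\ge1$ and all $x$. This is automatic in finite dimension. Let $W_n=P_{V_{i(n)}}$, where every index appears in any $\ell$ consecutive iterations. In the notation of \eqref{e:move}, each $V_i$ contains some $z_k$, so $\|Qx\|^2\le\nu^2\ell\Gamma$. Hence Proposition~\ref{p:gain}(ii) and Theorem~\ref{t:main} apply. Each iteration uses only one of the constraints, and the storage does not depend on $M$.
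\end{ejem}

\section{Counterexamples}\label{sec:ex}

We close by examining the memory variable, the damping, and the step-size. In the first two examples,
\[
\HH=\R^2,\qquad V=\R\times\{0\},\qquad B=C=0,\qquad\gamma=\lambda_n=1,
\]
and $A$ is the normal cone to the line spanned by $u=(\sqrt{1-s^2},s)$, where $s\in\left]0,1\right[$ is small. Then $Z=\{0\}$, and $L$ and $\beta$ can be chosen so that $\kappa$ is arbitrarily close to $1$. We write $p_n=t_nu$ and $y_n=(0,\eta_n)$. The pair $(t_0,\eta_0)$ ranges over $\R^2$ as $(x_0,y_0)$ ranges over $V\times V^\bot$.

\begin{ejem}[Direct substitution fails at every accuracy]
Fix $\rho\in\left]0,1\right[$ and $\theta\in\left]0,1\right]$. Replacing $P_V$ by $W_n$ in \eqref{e:fpihf}, and allowing a damped dual step, gives
\[
p_n=J_A(x_n+y_n),\qquad x_{n+1}=W_np_n,\qquad y_{n+1}=y_n-\theta(p_n-W_np_n).
\]
Let $W_n=\operatorname{diag}(1,1-\omega_n)$ with $\omega_n\in\{1,1-\rho\}$, so that \eqref{e:relative} and \eqref{e:W1} hold. One iteration multiplies $(t_n,\eta_n)$ by $H_{\omega_n}$, where
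\[
H_\omega=\begin{pmatrix}1-(1+\theta)\omega s^2&s\\-\theta\omega s&1\end{pmatrix}=\id+sK_\omega+O(s^2),\qquad
K_\omega=\begin{pmatrix}0&1\\-\theta\omega&0\end{pmatrix}.
\]
Set $k_\omega=\lfloor\pi/(2s\sqrt{\theta\omega})\rfloor$. As $s\to0$, $H_\omega^{k_\omega}\to\exp(\pi K_\omega/(2\sqrt{\theta\omega}))=K_\omega/\sqrt{\theta\omega}$. Alternate $k_1$ iterations with $\omega_n=1$ and $k_{1-\rho}$ iterations with $\omega_n=1-\rho$. The matrix of one period tends to
\[
\frac{K_{1-\rho}K_1}{\theta\sqrt{1-\rho}}=-\operatorname{diag}\big((1-\rho)^{-1/2},(1-\rho)^{1/2}\big).
\]
Its spectral radius therefore exceeds $1$ for small $s$, and some orbits are unbounded.
\end{ejem}

\begin{ejem}[The order $(1-\rho)^2$ in condition (c) is optimal]
Let $\rho\in\left]0,1\right[$, set $\omega=1-\rho$, and run Algorithm~\ref{algo:1} with $W_n\equiv\operatorname{diag}(1,\rho)$ and $\theta_n\equiv\theta$. If $\nu_n$ denotes the second coordinate of $m_n$, then
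\[
\nu_{n+1}=\rho(\nu_n+\theta st_n),\qquad\eta_{n+1}=\eta_n-\omega(\nu_n+\theta st_n),\qquad t_{n+1}=(1-\omega s^2)t_n+s\eta_{n+1}.
\]
The characteristic polynomial of this recurrence is
\[
(\zeta-1+\omega s^2)(\zeta-1)(\zeta-\rho)+\theta\omega s^2\zeta^2.
\]
For small $s$, it has a real root $\rho(1-\theta\rho s^2/\omega)+O(s^4)$ and two conjugate roots $1\pm\mathrm i\sqrt\theta s+O(s^2)$. The product of the three roots is $\rho(1-\omega s^2)$, so the conjugate roots have squared modulus
\[
1+(\theta\rho/\omega-\omega)s^2+O(s^4).
\]
If $\theta\rho>(1-\rho)^2$ and $s$ is small, the states with bounded orbits thus form a line, whereas the initial states fill the plane $\nu_0=0$. Hence $\theta\rho\le(1-\rho)^2$ is necessary for convergence on all instances.
\end{ejem}

\begin{ejem}[The bound $\chi$ is sharp]
Given $L,\beta>0$, let $\HH=V=\mathbb C$, regarded as a real Hilbert space, and take $W_n\equiv\id$, $\lambda_n\equiv1$, and $\gamma=\chi$. Set $b=\chi L$ and $\zeta=(b-\mathrm i)/(b+\mathrm i)$, so that $|\zeta|=1$ and $\chi/(2\beta)=1-b^2$. The operators $A=B=\mathrm iL\,\id$ and $C=(1-\zeta)\id/(2\beta)$ satisfy the assumptions of Problem~\ref{prob:main}. For any $(\theta_n)_{n\in\N}$, \eqref{e:algo} gives
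\[
r_n=p_n=\frac{1-\mathrm ib-(1-b^2)(1-\zeta)}{1+\mathrm ib}\,x_n=\zeta x_n,\qquad x_{n+1}=\big(\zeta+\mathrm ib(1-\zeta)\big)x_n=-x_n.
\]
The sequence $(x_n)_{n\in\N}$ does not converge unless $x_0=0$.
\end{ejem}

\end{document}
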